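\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Risk}{\mathcal R_n}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Thresholds for Benign Overfitting with Quantum Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum fidelity kernel $k$ compares two inputs through the overlap of the states that encode them. The Local-Global kernel $k+\rho k^q$ adds a narrow spike, obtained from $q$ copies of the encoding circuit. Tomasi, Anthoine and Kadri proved that, for periodic $k$ and a $d$-dimensional input density in $L^p$, ridgeless regression with this kernel overfits benignly when $q\ge n^{\xi}$ with $\xi>4p/(d(p-1))$ and $\rho$ is suitably small. We determine how many copies are needed. For every bounded density and nonzero target, overfitting is benign \emph{if and only if} $\rho=o(n)$ and $q$ grows faster than $n^{8/3}$ for $d=1$, $n\sqrt{\log n}$ for $d=2$, and $n^{2/d}$ for $d\ge3$. We also find the exact order of the risk throughout this range. For densities in $L^p$ we find the optimal exponent $\xi$, which for $d\ge2$ is half the known one. Our risk bound extends to arbitrary fidelity kernels under a small-ball condition, without periodicity or translation invariance.
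\end{abstract}

\section{Introduction}

Quantum kernel methods encode classical data into quantum states and learn from the overlaps of these states \citep{havlicek}. On many qubits the overlaps are often tiny, so that the learned model memorizes the sample and predicts poorly elsewhere \citep{thanasilp}. Classical theory shows that memorizing noisy labels can nevertheless be harmless \citep{bartlett}. Interpolating quantum models have been studied from this angle by \citet{peters} and, in connection with double descent, by \citet{kamisoyama}.

\citet{tomasi} turned small overlaps into a design tool. Inspired by the spiky-smooth kernels of \citet{haas}, they combined a kernel $k$ measured on one block of qubits with the kernel $k^q$ measured on $q$ identical blocks. Their main theorem states that interpolation with $k+\rho k^q$ is consistent when $q$ is large enough. Its proof takes $q$ so large that no two spikes overlap. Since the width of the fully quantum circuit is proportional to $q$, it is natural to ask how large $q$ must be.

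\paragraph{Contributions.}
We answer this question by analyzing the regime in which spikes overlap.
\begin{itemize}
\item For periodic kernels and bounded densities, we give a necessary and sufficient condition on $(\rho,q)$ for benign overfitting, with matching upper and lower bounds on the risk (Theorem~\ref{thm:main}).
\item For densities in $L^p$, the setting of \citet{tomasi}, we find the optimal growth exponent of $q$ (Theorem~\ref{thm:Lp}).
\item We prove the upper bound for every fidelity kernel and every input law satisfying a small-ball condition (Theorem~\ref{thm:general}).
\end{itemize}

\section{Background}

\subsection{Benign Overfitting in Kernel Regression}

We observe $y_i=f^*(x_i)+\varepsilon_i$ for $1\le i\le n$. The inputs are i.i.d.\ with law $\mu$ on $\X$, and $f^*$ belongs to the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ of $k$. The noise variables are i.i.d., independent of the inputs and centered, with variance $\sigma^2\in(0,\infty)$. Our upper bounds use only that, given the inputs, they are independent and centered with bounded variance.

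The ridgeless estimator $\hat f$ of a kernel is the least-squares fit of minimal RKHS norm. Its risk is $\Risk=\|\hat f-f^*\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We write w.h.p.\ for ``with probability tending to one''. Overfitting is \emph{benign} if $\hat f(x_i)=y_i$ for all $i$ w.h.p.\ and $\Risk\to0$ in probability.

In fixed dimension, standard kernels do not overfit benignly. This was shown for Laplace and Sobolev kernels by \citet{rakhlin} and \citet{buchholz}, for translation-invariant kernels on a grid by \citet{beaglehole}, and for Gaussian kernels under a universality ansatz by \citet{medvedev}. \citet{haas} obtained consistency by adding a very narrow spike to a smooth kernel.

\subsection{Quantum Kernels}

An encoding circuit on a fixed number of qubits maps $x$ to a pure state $\Phi(x)=|\psi(x)\rangle\langle\psi(x)|$. This is a unit vector in the Euclidean space of Hermitian matrices, whose dimension we denote by $D$. The \emph{fidelity kernel} and its distance are
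\[
k(x,z)=\langle\Phi(x),\Phi(z)\rangle\in[0,1],\qquad \Delta(x,z)=|\Phi(x)-\Phi(z)|=\sqrt{2-2k(x,z)} .
\]

\begin{definition}
A fidelity kernel on $\mathbb R^d$ is \emph{periodic} if it is a continuous function of $x-z$ that equals $1$ exactly when $x-z\in2\pi\mathbb Z^d$. For such kernels we take $\X\subset\mathbb R^d$ bounded.
\end{definition}

Up to a rescaling of the coordinates, this is hypothesis (H1) of \citet{tomasi}. The basic example is the cosine kernel $\prod_{j=1}^d\cos^2((x^{(j)}-z^{(j)})/2)$ of angle encoding.

\section{Thresholds for Local-Global Quantum Kernels}

\subsection{Local-Global Quantum Kernel}

Let $\rho=\rho_n>0$, and let $q=q_n\ge1$ be an integer. Write $K=(k(x_i,x_j))_{ij}$, $G=(k(x_i,x_j)^q)_{ij}$ and $Y=(y_i)_i$. The ridgeless estimator of the Local-Global kernel is
\[
\hat f=\sum_{i=1}^n\alpha_i\,\big(k(\cdot,x_i)+\rho\,k(\cdot,x_i)^q\big),\qquad \alpha=(K+\rho G)^+Y .
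\]
In dimension $\beta$, the price of interpolation will be
\[
\Gamma_\beta=\frac{n}{q^{\beta/2}}+
\begin{cases}
n^{4/\beta}q^{-1-\beta/2},&0<\beta<2,\\
n^2q^{-2}\log n,&\beta=2,\\
0,&\beta>2 .
\end{cases}
\]
The first term is the total volume of $n$ spikes of width $q^{-1/2}$. The second comes from pairs of very close inputs.

\subsection{Theoretical Analysis}

\begin{theorem}[Sharp threshold and exact rate]\label{thm:main}
Let $k$ be periodic, let $\mu$ have a bounded density, and let $\|f^*\|_\mu>0$. Overfitting is benign if and only if
\[
\frac{\rho_n}{n}\to0\quad\text{and}\quad\frac{q_n}{q_*(n)}\to\infty,
\qquad\text{where}\quad
q_*(n)=\begin{cases}n^{8/3},&d=1,\\ n\sqrt{\log n},&d=2,\\ n^{2/d},&d\ge3.\end{cases}
\]
In that case the risk has exact order
\[
\delta_n=\frac1n+\frac{\rho_n^2}{n^2}+\Gamma_d ,
\]
in the sense that $\Risk=\OP(\delta_n)$ and $\PP(\Risk\ge c\,\delta_n)\ge c$ for some $c>0$ and all large $n$.
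\end{theorem}

The condition on $q_n$ is equivalent to $\Gamma_d\to0$. The density need not be continuous or bounded below. The theorem also shows that the estimator interpolates and attains the parametric rate $1/n$ exactly when $\rho_n=O(\sqrt n)$ and $n^{4/d}=O(q_n)$.

\begin{theorem}[Optimal exponent for $L^p$ densities]\label{thm:Lp}
Let $k$ be periodic, $1<p<\infty$ and $p'=p/(p-1)$. Put $\xi_*=2p'/d$ if $d\ge2$, and $\xi_*=\max\{2p',8/3\}$ if $d=1$.
\begin{enumerate}
\item[(a)] If $\rho_n=o(n)$ and $q_n\ge n^\xi$ for some $\xi>\xi_*$ and all large $n$, then overfitting is benign for every density in $L^p$.
\item[(b)] If $q_n\le n^\xi$ for some $\xi<\xi_*$ and all large $n$, then there is a density in $L^p$, bounded below on $[-\pi,\pi]^d$, for which overfitting is not benign, whatever $(\rho_n)$ and $f^*$ are.
\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary encodings]\label{thm:general}
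Let $k$ be any measurable fidelity kernel. Assume that for some $A,\beta>0$,
\begin{equation}\tag{SB}\label{SB}
\mu\{z:\Delta(x,z)\le t\}\le At^\beta\qquad\text{for all }x\in\X,\ t>0 .
\end{equation}
If $\Gamma_\beta\to0$, then $\hat f$ interpolates w.h.p.\ and $\Risk=\OP(1/n+\rho_n^2/n^2+\Gamma_\beta)$.
\end{theorem}

For example, \eqref{SB} holds with $\beta=d$ if $\mu$ has a bounded density on a compact subset of $\mathbb R^d$ near which $\Phi$ is a $C^1$ immersion. The generators of the circuit need not commute.

\paragraph{Sketch of proof.}
The spikes contribute at most about $q^{-\beta/2}\tr G^{-1}$ to the risk. The entry $(G^{-1})_{ii}$ is the least squared norm, in the RKHS of $k^q$, of a function that equals $1$ at $x_i$ and $0$ at the other inputs. We build such a function as a product, sharing the $q$ copies among groups of inputs. Chebyshev polynomials remove a distant separated group at almost no cost. A neighbor at distance $rq^{-1/2}$ costs about $r^{-2}$, which is integrable only in dimension greater than two. This produces the three regimes.

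For the lower bounds, a dimension count shows that many cardinal functions of the interpolation problem are close to trigonometric polynomials of moderate degree. Such functions cannot have arbitrarily narrow peaks. In dimensions one and two, close pairs also force steep slopes that persist over a whole spike. The full proofs are in the appendices.

\paragraph{Comparison with \citet{tomasi} and \citet{haas}.}
Theorem~3.2 of \citet{tomasi} requires $q_n\ge Cn^\xi\log n$ with $\xi>4p'/d$, and $1/n\ll\rho_n\ll n^{-\alpha_0}$ for some $\alpha_0>0$. Their Theorem~D.1 is the analogue for periodic kernels. Theorem~\ref{thm:Lp}(a) lowers the exponent for every $d$ and $p$, and enlarges the range of $\rho_n$ to $o(n)$.

Both papers make the spike narrower than the smallest distance between inputs, so that $G$ is close to the identity. This distance also governs the variance bounds of \citet{pagliana}. Near our thresholds, polynomially many pairs of spikes overlap and $\|G^{-1}\|$ diverges. We know of no earlier necessary condition for Local-Global kernels.

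Several of our tools have precedents. Sharing a degree budget among Lagrange factors is used for Vandermonde matrices with clustered nodes by \citet{liliao}, \citet{kunis} and \citet{li}. \citet{chefles} studied how copies make quantum states linearly independent. Proving inconsistency by bounding the width of the peaks from below is the strategy of \citet{rakhlin}.

\section{Conclusion}

For bounded densities and $d\ge3$, benign overfitting begins as soon as the spikes are narrower than the \emph{typical} distance between neighboring inputs. Close pairs delay it by a logarithmic factor when $d=2$ and by a power of $n$ when $d=1$. Our results concern exact kernel values and a fixed local circuit. We have not treated finite measurement statistics, or the boundary case $\xi=\xi_*$ of Theorem~\ref{thm:Lp}.

\appendix

\section{Setting and Notations}

Constants $c,C>0$ may change from line to line. They never depend on $n$, $q$ or $\rho$, and $n$ is always large. We put
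\[
\lambda=nq^{-\beta/2},\qquad
\tau=\begin{cases}n+(n\lambda)^{2/\beta},&\beta<2,\\ n+n\lambda\log n,&\beta=2,\\ n,&\beta>2,\end{cases}
\qquad\text{so that}\qquad \Gamma_\beta=\lambda\tau/n .
\]
The \emph{scaled distance} is $r(x,z)=\sqrt q\,\Delta(x,z)$, and $r_{ij}=r(x_i,x_j)$. Since $k=1-\Delta^2/2$, we have $k^b\le e^{-br^2/(2q)}$. We write $X_{-i}$ for the inputs other than $x_i$, and $\mathbf u=(u(x_i))_i$ for a function $u$.

\subsection{Powers of the Local Kernel}

The RKHS of $k^b$ consists of the functions $f=\langle T,\Phi^{\otimes b}\rangle$. Its norm $\|f\|_{[b]}$ is the least norm of such a tensor $T$. Hence $\|fg\|_{[a+b]}\le\|f\|_{[a]}\|g\|_{[b]}$. For $t=k(\cdot,x)$ and $a\perp\Phi(x)$,
\begin{equation}\label{eq:monomial}
\|t^{b-2j}(1-t^2)^j\|_{[b]}^2\le D^j\binom{b}{2j}^{-1},\qquad
\|t^b-t^{b-1}\langle a,\Phi\rangle\|_{[b]}^2\le1+\frac{|a|^2}{b}.
\end{equation}
Indeed, $1-t^2=\langle\Pi,\Phi^{\otimes2}\rangle$, where $\Pi$ projects onto $\Phi(x)^\perp$. Place $\Pi^{\otimes j}$ in $2j$ of the $b$ slots and $\Phi(x)$ in the others. The $\binom b{2j}$ resulting tensors are orthogonal and represent the same function, so their average gives the first bound. Averaging over the position of $a$ gives the second.

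The \emph{cost} of removing a set $S$ with $b$ copies is
\[
Q_b(x;S)=\inf\{\|f\|_{[b]}^2: f(x)=1,\ f|_S=0\}.
\]
We have $Q_b(x;\emptyset)=1$ and
\begin{equation}\label{eq:Q}
Q_{a+b}(x;S\cup S')\le Q_a(x;S)\,Q_b(x;S'),\qquad
Q_b(x;\{z\})=\frac1{1-k(x,z)^{2b}}\le1+\frac{q}{b\,r(x,z)^2}.
\end{equation}
In particular $Q_b$ is nonincreasing in $b$. When $G$ is invertible, $a^\top G^{-1}a$ is the least value of $\|f\|_{[q]}^2$ subject to $\mathbf f=a$. Thus $(G^{-1})_{ii}=Q_q(x_i;X_{-i})$.

\subsection{Periodic Kernels}

For periodic kernels we set $\beta=d$ in $\lambda$ and $\tau$, and work on $\T=(\mathbb R/2\pi\mathbb Z)^d$. We write $|\Omega|$ for normalized Lebesgue measure and $\|\cdot\|_p$ for its $L^p$ norm. Since $\X$ is bounded, a density in $L^p$ projects to a density $g\in L^p(\T)$.

Being positive definite and of finite rank, $k$ has the form $\sum_m\pi(m)e^{im\cdot(x-z)}$ for a symmetric, finitely supported probability $\pi$ on $\mathbb Z^d$. We have $\pi(0)>0$ because $k\ge0$. The support generates $\mathbb Z^d$, since otherwise $k$ would equal $1$ off the diagonal of $\T$. It follows that $\Delta(x,z)$ is comparable to the distance $|x-z|$ on $\T$. By H\"older's inequality, \eqref{SB} holds with exponent $d/p'$ if $g\in L^p$, and with exponent $d$ if $g$ is bounded.

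The Fourier coefficients of $k^b$ form the convolution power $\pi_b$, and $\|f\|_{[b]}^2=\sum_m|f_m|^2/\pi_b(m)$, where the $f_m$ are the Fourier coefficients of $f$. For every symmetric, finitely supported, generating probability on $\mathbb Z^d$ that charges $0$, \citet[Theorem~5.1]{hsc} give a constant $c_0>0$ and the bounds
\begin{equation}\label{eq:gauss}
\pi_b(m)\le Cb^{-d/2}e^{-c|m|^2/b}\ \text{ for all }m,\qquad
\pi_b(m)\ge cb^{-d/2}e^{-C|m|^2/b}\ \text{ for }|m|_\infty\le c_0b .
\end{equation}
By Cauchy--Schwarz, the upper bound implies
\begin{equation}\label{eq:deriv}
\|\nabla^jf\|_\infty\le Cb^{j/2}\|f\|_{[b]},\qquad j=0,1,2 .
\end{equation}

\section{Auxiliary Results on the Global Gram Matrix}

\begin{lemma}[Distant separated sets]\label{lem:cheb}
There is $C=C(D)$ with the following property. Let $R\ge2$ and $CR\log R\le b\le q$. Let $S$ be a set of points at mutual scaled distances at least $1$, with $R<r(x,z)\le2R$ for $z\in S$. Then
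\[
Q_b(x;S)^{1/2}\le1+\exp\Big(CR\log R\,\log\frac{Rq}{b}-\frac{bR^2}{2q}\Big).
\]
\end{lemma}

\begin{proof}
By comparing volumes, $S'=S\cup\{x\}$ has $m\le(4R+1)^D$ points. Let $L=\lceil4R\log(4m)\rceil$, which is at most $b/2$ if $C$ is large. With $T_L$ the Chebyshev polynomial, put
\[
P(s)=T_L\Big(1+\frac{1/2-s}{8R^2}\Big)\Big/\,T_L\Big(1+\frac1{16R^2}\Big).
\]
Since $T_L(1+\epsilon)\ge\frac12(1+\sqrt{2\epsilon})^L$, the denominator is at least $\frac12e^{L/(4R)}\ge2m$. So $P(0)=1$ and $|P|\le1/(2m)$ on $[1/2,16R^2]$. The absolute values of the coefficients of $T_L$ sum to at most $3^L$, so those of $P$ sum to at most $6^L$.

For $z\in S'$ let $t=k(\cdot,z)$, $v=1-t^2$ and $F_z=t^{b-2L}P(qv)$. Then $F_z(z)=1$. At the other points of $S'$ we have $qv\in[r^2/2,r^2]\subset[1/2,16R^2]$, hence $|F_z|\le1/(2m)$.

Multiply the term of degree $j$ in $P(qv)$ by $(t^2+v)^{L-j}=1$ and expand. This writes $F_z$ as a combination of the functions $t^{b-2j}(qv)^j$, $j\le L$, with coefficients of total absolute value at most $12^L$. By \eqref{eq:monomial} and $\binom b{2j}\ge(b/2j)^{2j}$,
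\[
\|F_z\|_{[b]}\le\Lambda:=(24L\sqrt D\,q/b)^L .
\]
The matrix $(F_z(z'))$ is within $1/2$ of the identity as an operator on $\ell^\infty$. So any data $y$ on $S'$ have an interpolant of norm at most $2m\Lambda|y|_\infty$. Take the data $0$ at $x$ and $k(x,z)^b\le e^{-bR^2/(2q)}$ at $z\in S$. Subtracting their interpolant from $k(\cdot,x)^b$ gives the claim.
\end{proof}

\begin{lemma}[Overlapping spikes]\label{lem:dense}
Assume \eqref{SB} with $\beta\ge2$, and $\Gamma_\beta\to0$. There are functions $Z_1,\dots,Z_n\ge e$ of the inputs such that, w.h.p., $G$ is invertible and $G^{-1}\preceq\diag(Z_i)$. Moreover,
\[
\sum_iZ_i=\OP(\tau),\qquad\max_iZ_i=\OP(1+n\lambda),\qquad\sum_i\log Z_i=\OP(n).
\]
\end{lemma}

\begin{proof}
Note that $\lambda\to0$ and $q\to\infty$.

\emph{Step 1: a diagonal majorant.}
Let $q'=\lfloor q/2\rfloor$. Suppose that each $Q_{q'}(x_i;X_{-i})$ is finite, with minimizer $f_i$. Then $\sum_ia_if_i\,k(\cdot,x_i)^{q-q'}$ interpolates any vector $a$, so $G$ is invertible. By the tensor representation, the squared norm of this function is at most $\sum_{i,j}|a_ia_j|\,\|f_i\|_{[q']}\|f_j\|_{[q']}e^{-r_{ij}^2/4}$. The inequality $2st\le s^2+t^2$ gives
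\[
G^{-1}\preceq\diag(Z_i'),\qquad Z_i'=Q_{q'}(x_i;X_{-i})\sum_je^{-r_{ij}^2/4}.
\]

\emph{Step 2: cells.}
Tile the feature space by cubes of scaled diameter $1$. Divide them into $\chi=\chi(D)$ types, so that distinct cubes of one type are at scaled distance at least $1$. Each cube has mass at most $A\lambda/n$. The probability that some cube contains more than $q^{1/8}$ inputs is at most $n(A\lambda)^{\lfloor q^{1/8}\rfloor}$, which tends to $0$ because $n\le q^{\beta/2}$. The deterministic bounds on $Z_i'$ below are derived outside this event.

Fix $i$, write $x=x_i$, and let $R_0$ be a large constant. Call $z$ \emph{near} if $r(x,z)\le R_0$. Let $N\le Cq^{1/8}$ be the number of near points in $X_{-i}$. The other inputs lie in the shells $R<r(x,\cdot)\le2R$, where $R=R_0,2R_0,4R_0,\dots$ and $R\le\sqrt{2q}$.

A \emph{cell} $\mathfrak c$ is the intersection of a cube with a shell, and $N_{\mathfrak c}$ is the number of inputs in it. Shell $R$ has at most $CR^D$ cells. Call such a cell \emph{crowded} if $N_{\mathfrak c}>M_0:=\lceil R^{1/4}\rceil$.

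\emph{Step 3: removing a shell.}
Let $J=\lceil R^{3/2}\rceil$. Let $M$ be the maximum of $M_0$ and the $J$-th largest $N_{\mathfrak c}$ in the shell (zero if there are fewer than $J$ cells). Then $M\le2q^{1/8}$.

Select $\min(N_{\mathfrak c},M)$ inputs in each cell. Sorted by the type of their cube and their rank in their cell, they form at most $\chi M$ separated sets. Give each set $b=\lceil q/(MR^{1/4})\rceil$ copies. Since $b\ge q^{3/4}/4$, Lemma~\ref{lem:cheb} applies. For $R_0$ large, the total cost of these sets is bounded as follows.
\begin{itemize}
\item If $M=M_0$, then $q/b\le2\sqrt R$. The exponent in the lemma is at most $CR\log^2R-R^{3/2}/4\le-R$. The total cost is at most $(1+e^{-R})^{2\chi M_0}\le1+1/R$.
\item If $M>M_0$, then $Rq/b\le M^6$. The total cost is at most $\exp(CMR\log R\log M)\le M^{JM}$. This is at most the product of $N_{\mathfrak c}^M$ over the $J$ fullest cells, all of which are crowded and have $N_{\mathfrak c}\ge M$.
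\end{itemize}
The unselected inputs lie in fewer than $J$ cells. Give each of the $N_{\mathfrak c}-M$ such inputs of a cell $\lceil q/(R^2N_{\mathfrak c})\rceil$ copies. By \eqref{eq:Q}, each costs at most $2N_{\mathfrak c}$.

The whole shell therefore costs at most $(1+1/R)\prod(2N_{\mathfrak c})^{N_{\mathfrak c}}$, where the product is over its crowded cells. The number of copies used is at most
\[
\chi(qR^{-1/4}+M)+J(qR^{-2}+q^{1/8})\le C(D)\,qR^{-1/4}.
\]
For $R_0$ large, all shells together use at most $q/8$ copies.

Treating crowded and uncrowded cells separately also gives
\[
\sum_je^{-r_{ij}^2/4}\le C+N+\sum_{\text{crowded}}N_{\mathfrak c}\le C2^N\prod_{\text{crowded}}2^{N_{\mathfrak c}} .
\]
Hence, for a constant $C_0\ge e$,
\[
Z_i'\le C_0\,2^N\,\Xi\;Q_{\lfloor q/4\rfloor}(x;\text{near points of }X_{-i}),\qquad \Xi=\prod_{\text{crowded}}(4N_{\mathfrak c})^{N_{\mathfrak c}} .
\]

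Condition on $x$ and on the set of near indices. The remaining inputs are then i.i.d.\ and independent of the near ones, and each falls in a given cell with probability at most $2A\lambda/n$. Distinct cells have prescribed occupancies $n_{\mathfrak c}$ with probability at most $\prod(2A\lambda)^{n_{\mathfrak c}}/n_{\mathfrak c}!$. The conditional mean of $\Xi$ is therefore at most
\begin{equation}\label{eq:Xi}
\exp\Big(\sum_RCR^D\sum_{j>R^{1/4}}(8eA\lambda)^j\Big)\le1+C\lambda .
\end{equation}

\emph{Step 4: near points when $\beta>2$.}
Give each near point $b=\lfloor q/(4N)\rfloor\ge q/(8N)$ copies. By \eqref{eq:Q}, a near point $z$ costs at most $9Nw(z)$, where $w(z)=R_0^2/r(x,z)^2\ge1$. So we may take
\[
Z_i=C_0\,\Xi\,(18N)^N\prod_{z\text{ near}}w(z)\ \ge C_0\qquad(0^0=1).
\]
Let $\nu$ be the restriction of $n\mu$ to the near region. By \eqref{SB}, $\nu(w>t)\le C\lambda\min(1,t^{-\beta/2})$, so $\int w\,d\nu\le C\lambda$. There are at most $n^N/N!$ index sets of size $N$. Hence \eqref{eq:Xi} gives
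\[
\E Z_i\le C_0(1+C\lambda)\sum_{N\ge0}\frac{(18N)^N(C\lambda)^N}{N!}\le C_0+C\lambda .
\]
Thus $\sum_i(Z_i-C_0)=\OP(n\lambda)$, which implies all three estimates.

\emph{Step 5: near points when $\beta=2$.}
Now $\int w\,d\nu$ may diverge logarithmically. We halve the number of logarithms by removing near points two at a time.

For near $z$ let $v(z)=\Phi(z)/k(x,z)-\Phi(x)$, which is orthogonal to $\Phi(x)$. Its length increases with $\Delta(x,z)$ and lies between $\Delta(x,z)$ and $2\Delta(x,z)$. Also $\Delta(z,z')\le|v(z)-v(z')|$, since projection onto the unit ball is a contraction.

Let $r(x,z)\le r(x,z')$, and let $\phi$ be the angle between $v(z)$ and $v(z')$. The line through these two vectors is at distance at least $\frac12|v(z)|\sin\phi$ from the origin. So, if $\sin\phi>0$, some $a\perp\Phi(x)$ with $|a|\le2/(|v(z)|\sin\phi)$ satisfies $\langle a,v(z)\rangle=\langle a,v(z')\rangle=1$. The second function in \eqref{eq:monomial} then removes both points at cost at most $33Nw(z)/\sin^2\phi$. Taking the better of this bound and that of Step~4,
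\[
Q_{2b}(x;\{z,z'\})\le81N^2\,W,\qquad W=w(z)\,\omega,\quad\omega=\min\{w(z'),\sin^{-2}\phi\}.
\]

Fix $z$ and $t\ge1$. If $\omega>t$, then $\sqrt q\,v(z')$ lies in a tube of length $Ct^{-1/2}$ and radius $C/t$ around the line $\mathbb Rv(z)$. This tube is covered by $C\sqrt t$ sets of diameter $C/t$, each of $\nu$-mass at most $C\lambda t^{-2}$. Hence $\nu(\omega>t)\le C\lambda\min(1,t^{-3/2})$ for all $t>0$, and
\[
\nu^{\otimes2}(W>t)\le C\lambda\int\min\{1,(w/t)^{3/2}\}\,d\nu\le C\lambda^2\min(1,1/t).
\]

Group the near points, in the order of their indices, into $\lceil N/2\rceil$ groups. These are pairs, with weight $W$, and at most one single point, with weight $w$. Writing $W_a$ for the weights, we may take $Z_i=C_0\,\Xi\,(18N)^N\prod_aW_a$.

Let $\theta=1-1/\log n$. A group of size $j$ satisfies $\nu^{\otimes j}(W_a>t)\le(C\lambda)^jt^{-\theta}$ for all $t>0$, and $\int W_a^\theta\,d\nu^{\otimes j}\le(C\lambda)^j\log n$. Use the tail bound for the first group, the moment bound for the others, and \eqref{eq:Xi} for $\Xi$. This gives
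\[
\PP(Z_i>t,\ N\ge1)\le Ct^{-\theta}\sum_{N\ge1}\frac{(18N)^N(C\lambda)^N}{N!}(\log n)^{(N-1)/2}\le C\lambda t^{-\theta},
\]
because $\lambda\sqrt{\log n}\to0$. For $t\ge2C_0$, Markov's inequality for $\Xi-1$ gives $\PP(Z_i>t,\ N=0)\le C\lambda/t$.

So $\PP(Z_i>t)\le C\lambda t^{-\theta}$ for $t\ge2C_0$, and this is at most $C\lambda/t$ when also $t\le n^2$. A union bound gives the estimate on the maximum. Integrating the tail gives $\E\min(Z_i,n^2)\le C(1+\lambda\log n)$ and $\E\log Z_i\le C$, which yield the other two estimates.
\end{proof}

\begin{lemma}[Bounded clusters]\label{lem:sparse}
Let $\beta>0$. Assume that $\Gamma_\beta\to0$ and $\lambda\le n^{-a}$ for some $a>0$. Assume also that for some fixed integer $J\ge1$:
\begin{enumerate}
\item[(i)] $\PP(\Delta(x_1,x_{1+j})\le t_j\text{ for }1\le j\le N)\le C\prod_jt_j^\beta$ for $1\le N<J$ and all $t_j>0$;
\item[(ii)] w.h.p.\ no input has $J$ others within scaled distance $\log n$.
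\end{enumerate}
Then $G$ is invertible w.h.p., and for each fixed $u\in\mathcal H_k$,
\[
\tr G^{-1}=\OP(\tau),\qquad\mathbf u^\top G^{-1}\mathbf u=\OP(n),\qquad|G^{-1}\mathbf u|^2=\OP(n+n\lambda\tau).
\]
\end{lemma}

\begin{proof}
Join two inputs if $r_{ij}\le(\log n)/J$, and call the connected components \emph{blocks}. By (ii), w.h.p.\ every block has at most $J$ points and scaled diameter at most $\log n$. Let $G_0=\bigoplus_IG_I$ be the block-diagonal part of $G$. Then $\|G-G_0\|\le n\exp(-\log^2n/(2J^2))$, which decays faster than any power of $n$. Since $\tau\le n^C$, it suffices to prove the claims for $G_0$. Singletons contribute $O(n)$ to each quantity.

\emph{Pairs.} A pair at scaled distance $r$ has eigenvectors $(1,\pm1)$ and eigenvalues $1\pm\kappa$, where $0\le\kappa\le e^{-r^2/2}$. The two values of $u$ differ by at most $C\min(1,r)$. Hence
\[
\tr G_I^{-1}+|G_I^{-1}\mathbf u_I|^2\le C(1+r^{-2}),\qquad\mathbf u_I^\top G_I^{-1}\mathbf u_I\le C .
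\]
Pairs occur only if $J\ge2$, so we may use (i) with $N=1$. Fix $\epsilon>0$. With probability at least $1-C\epsilon$, all $r_{ij}$ exceed $r_*=(\epsilon/(n\lambda))^{1/\beta}$. If $r_*\le1$, then
\begin{equation}\label{eq:pairs}
\E\sum_{i<j}r_{ij}^{-2}\ind\{r_*<r_{ij}\le1\}\le Cn\lambda\Big(1+\int_{r_*}^1r^{\beta-3}dr\Big)\le C_\epsilon\tau ,
\end{equation}
and otherwise the sum is empty. So pairs contribute $\OP(\tau)$ to the first and third quantities, and $O(n)$ to the second. Note that $\tau\le C(n+n\lambda\tau)$, since $\tau\le2n$ when $n\lambda\le1$.

\emph{Larger blocks.} Let $S_3=\sum_{|I|\ge3}\tr G_I^{-1}$. These blocks contribute at most $S_3$, $CS_3$ and $CS_3^2$ to the three quantities. By \eqref{eq:Q} with $\lfloor q/J\rfloor$ copies per point,
\[
(G_I^{-1})_{ii}\le\prod_{j\in I\setminus\{i\}}(1+2J/r_{ij}^2).
\]
Let $\gamma=\max(1,2/\beta)$ and $0<\theta<1/\gamma$. The function $(1+2J/r^2)^\theta\ind\{r\le\log n\}$ is a mixture of indicators $\ind\{r\le t\}$. So (i) and the subadditivity of $s\mapsto s^\theta$ bound the mean of $S_3^\theta$, on the event in (ii), by
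\[
Cn\sum_{N=2}^{J-1}(\lambda\log^\beta n)^N\le Cn\lambda^2\log^{2\beta}n .
\]
Taking $\theta$ close to $1/\gamma$ gives $S_3=\OP\big(n^\epsilon(1+(n\lambda^2)^\gamma)\big)$ for every $\epsilon>0$.

We claim that
\[
(n\lambda^2)^\gamma\le\lambda\tau\qquad\text{and}\qquad(n\lambda^2)^\gamma\le n^{1-c}.
\]
The first holds because $(n\lambda)^\gamma\le\tau$. For $\beta\ge2$, the second follows from $\lambda\le n^{-a}$. For $\beta<2$, the inequality $\Gamma_\beta\le1$ gives
\begin{equation}\label{eq:small}
\lambda\le n^{-(2-\beta)/(2+\beta)},
\end{equation}
and hence $(n\lambda^2)^\gamma\le n^{1-(2-\beta)^2/(\beta(2+\beta))}$. The two bounds yield $S_3=\OP(n)$ and $S_3^2=\OP(n+n\lambda\tau)$.
\end{proof}

\section{Auxiliary Results on the Variance}

In this appendix $k$ is periodic and $\mu$ has an arbitrary density $g$. Let $\|\cdot\|_*$ be the RKHS norm of $k^q+k/\rho$. Then $\|f\|_*\le\|f\|_{[q]}$. Moreover, each $f$ can be written as $h+s$ with $h\in\mathcal H_k$ and $\|s\|_{[q]}\le\|f\|_*$.

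Let $\mathcal T_L$ be the space of real trigonometric polynomials with frequencies $|m|_\infty\le L$. Suppose that $\mathcal T_L\supset\mathcal H_k$, and write $f=P+H$, where $P$ is the Fourier truncation of $f$ to $\mathcal T_L$. Then $H$ depends only on $s$, and \eqref{eq:gauss} gives
\begin{equation}\label{eq:high}
\|H\|_\infty^2\le Ce^{-cL^2/q}\|f\|_*^2,\qquad\|H\|_2^2\le Cq^{-d/2}e^{-cL^2/q}\|f\|_*^2 .
\end{equation}

If $K+\rho G$ is invertible, then $\hat f=\sum_iy_i\ell_i$, where the \emph{cardinal function} $\ell_i$ minimizes $\|\cdot\|_*$ subject to $\ell_i(x_j)=\ind\{i=j\}$. In particular $\|\ell_i\|_*^2\le Q_q(x_i;X_{-i})$. Put
\[
V=\sum_i\|\ell_i\|_\mu^2,
\]
and put $V=\infty$ if the matrix is singular. When bounding $V$ from below, we may thus assume invertibility.

\begin{lemma}[From variance to risk]\label{lem:anti}
If $\hat f$ interpolates w.h.p., then $\PP(\Risk\ge cv_n)\ge c\,\PP(V\ge v_n)-o(1)$ for every sequence $v_n>0$.
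\end{lemma}

\begin{proof}
Condition on the inputs. If the matrix is singular, interpolation forces $Y$ to be orthogonal to a fixed nonzero vector. This has probability at most $\max_t\PP(\varepsilon_1=t)<1$. So the matrix is invertible w.h.p.

Assume invertibility. Let $\varepsilon'$ be an independent copy of the noise and $\zeta=\varepsilon-\varepsilon'$. Choose $t>0$ with $p_0=\PP(|\zeta_1|\ge t)>0$. The sum $\sum_i\ind\{|\zeta_i|\ge t\}\|\ell_i\|_\mu^2$ lies in $[0,V]$ and has mean $p_0V$. It is therefore at least $p_0V/2$ with probability at least $p_0/2$.

Given the $|\zeta_i|$, the function $F=\sum_i\zeta_i\ell_i$ is a Rademacher sum in a Hilbert space, so $\E\|F\|_\mu^4\le3(\E\|F\|_\mu^2)^2$. The Paley--Zygmund inequality gives $\PP(\|F\|_\mu^2\ge cV)\ge c$. Finally, $F$ is the difference of two copies of $\hat f-f^*$, one of which has norm at least $\|F\|_\mu/2$.
\end{proof}

\begin{lemma}[Dimension count]\label{lem:dim}
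Let $S\subset\T$ have at most $n$ points, and let $L$ be an integer with $\sqrt b\le L\le c_0b$. For all $x$ outside a set of measure at most $2n/L^d$,
\[
Q_b(x;S)\le Cb^{d/2}L^{-d}e^{CL^2/b}.
\]
\end{lemma}

\begin{proof}
Let $N_L=(2L+1)^d$. Let $F$ be the reproducing kernel, in $L^2(\T)$, of the subspace of $\mathcal T_L$ that vanishes on $S$. Then $F(x,x)\le N_L$ and $\int F(x,x)\,dx\ge N_L-n$. By Markov's inequality, $F(x,x)\ge N_L/2$ outside a set of measure $2n/N_L$. For such $x$, the function $f=F(\cdot,x)/F(x,x)$ is admissible and $\|f\|_2^2\le2/N_L$. Apply the lower bound in \eqref{eq:gauss}.
\end{proof}

In particular, when $q$ is large and $b=\lfloor q/2\rfloor$, the choice $L=\lceil\sqrt b\rceil$ gives a constant $C_1$ with
\begin{equation}\label{eq:typical}
|\{x:Q_b(x;S)>C_1\}|\le C\lambda .
\end{equation}

\begin{lemma}\label{lem:var}
For all large $n$, and all $q$ and $\rho$, we have $\PP(V\ge c\min(1,\Gamma_d))\ge c$.
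\end{lemma}

\begin{proof}
Fix a set $\Omega\subset\T$ of positive measure on which $c\le g\le C$. It suffices to treat each of the two terms of $\Gamma_d$ separately.

\emph{Step 1: the volume term.}
Let $L=\lceil\sqrt q+(8n/|\Omega|)^{1/d}\rceil$, and let $\kappa$ be a large integer constant. The diagonal of the reproducing kernel of $\mathcal T_{\kappa L}$ in $L^2(\Omega)$ has integral $(2\kappa L+1)^d$ over $\Omega$. So, for all $x$ in a subset of $\Omega$ of measure at least $3|\Omega|/4$,
\begin{equation}\label{eq:christoffel}
P(x)^2\le C(\kappa L)^d\int_\Omega P^2\qquad\text{for all }P\in\mathcal T_{\kappa L}.
\end{equation}
Call $i$ \emph{good} if $x_i$ lies in this subset and, in case $L\le c_0q$, also satisfies the bound of Lemma~\ref{lem:dim} with $b=q$ and $S=X_{-i}$. Given $X_{-i}$, the admissible positions have measure at least $|\Omega|/2$. Each index is thus good with probability at least $c$. Consequently, at least $cn$ indices are good with probability at least $c$.

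For good $i$, truncate $\ell_i=P+H$ at frequency $\kappa L$. If $L>c_0q$, then $H=0$ for $\kappa$ large, because $\ell_i$ has degree at most $Cq$. Otherwise, \eqref{eq:high} and $L^2\ge q$ give, for $\kappa$ large,
\[
\|H\|_\infty^2\le Ce^{C-c\kappa^2},\qquad\|H\|_2^2\le CL^{-d}e^{C-c\kappa^2}.
\]
The constants here and in \eqref{eq:christoffel} do not depend on $\kappa$. For $\kappa$ large we obtain $P(x_i)\ge1/2$, and then $\int_\Omega P^2\ge c(\kappa L)^{-d}\ge4\|H\|_2^2$. So $\|\ell_i\|_\mu^2\ge cL^{-d}$. With probability at least $c$,
\[
V\ge cnL^{-d}\ge c\min(1,\lambda).
\]
This proves the lemma for $d\ge3$.

\emph{Step 2: close pairs.}
Let $I_n=[n^{-2},2n^{-2}]$ if $d=1$, and $I_n=[n^{-1},n^{-3/4}]$ if $d=2$. Let $c_1\le1$ be a small constant, chosen below. By Step~1 we may assume that $\lambda$ is below any given constant. We may also assume that $\sqrt q\max I_n\le c_1$. Otherwise $q\ge cn^4$ (for $d=1$) or $q\ge cn^{3/2}$ (for $d=2$), and then $\Gamma_d\le C\lambda$.

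Let $b=\lfloor q/2\rfloor$. Call the ordered pair $(i,j)$ \emph{good} if
\begin{itemize}
\item $x_i,x_j\in\Omega$ and $|x_i-x_j|\in I_n$;
\item $Q_b(x_i;X_{-i}\setminus\{x_j\})\le C_1$;
\item $\Omega$ fills at least half of the ball $\mathcal B_i$ of radius $c_1/\sqrt q$ around $x_i$.
\end{itemize}
By \eqref{eq:deriv}, the second condition keeps every third input at distance at least $c/\sqrt q$ from $x_i$. So, for $c_1$ small, each $i$ is the first index of at most one good pair.

Let $(i,j)$ be good and $t=\sqrt q\,|x_i-x_j|\le c_1$. We claim that
\begin{equation}\label{eq:dipole}
\int_\Omega\ell_i^2\ge c\,q^{-d/2}t^{-2}.
\end{equation}
We may suppose that $\int_\Omega\ell_i^2\le t^{-2}$. By \eqref{eq:Q}, $\|\ell_i\|_*\le C/t$. So $\ell_i=h+s$ with $h\in\mathcal H_k$ and, by \eqref{eq:deriv}, $\|s\|_\infty\le C/t$ and $\|\nabla^2s\|_\infty\le Cq/t$. Then $\int_\Omega h^2\le Ct^{-2}$. All norms on the finite-dimensional space $\mathcal H_k$ of trigonometric polynomials are equivalent. Hence $\|\nabla^2\ell_i\|_\infty\le Cq/t$, with $C$ independent of $c_1$.

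The derivative of $\ell_i$ in the direction from $x_j$ to $x_i$ equals $\sqrt q/t$ at some point between them. For $c_1$ small, it is therefore at least $\sqrt q/(2t)$ on all of $\mathcal B_i$. It follows that $|\ell_i|\ge c/t$ on three quarters of $\mathcal B_i$. Since $\Omega$ fills half of this ball, \eqref{eq:dipole} follows. Thus
\[
V\ge c\,q^{-1-d/2}\,T,\qquad T=\sum_{(i,j)\text{ good}}|x_i-x_j|^{-2}.
\]

Condition on the inputs other than $x_i$ and $x_j$. By \eqref{eq:typical} and the Lebesgue density theorem, the positions $x_i\in\Omega$ that satisfy the last two conditions have measure at least $|\Omega|/2$. Translation is continuous in $L^1$. So, for every $u$ with $|u|\in I_n$, those that also satisfy $x_i+u\in\Omega$ have measure at least $|\Omega|/4$.

Put $m_l=\int_{|u|\in I_n}|u|^{-2l}du$. Then $\E T\ge cn^2m_1$. Keeping only the first condition, and using $g\le C$ on $\Omega$, gives $\E T^2\le C(n^4m_1^2+n^2m_2)$. The pair $(m_1,m_2)$ has order $(n^2,n^6)$ for $d=1$, and $(\log n,n^2)$ for $d=2$. In both cases $\E T^2\le C(\E T)^2$. By Paley--Zygmund, $V\ge cq^{-1-d/2}n^2m_1$ with probability at least $c$. This is the second term of $\Gamma_d$, up to a constant.
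\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Error Decomposition}

Diagonalizing the second moment of $\Phi$ under $\mu$ gives $k(x,z)=\sum_a\Sigma_{aa}e_a(x)e_a(z)$ for $x,z$ in a set of full measure. Here $\Sigma\succ0$ is diagonal, and the finitely many $e_a\in\mathcal H_k$ are bounded and orthonormal in $L^2(\mu)$. Write $f^*=\sum_aw_a^*e_a$ almost everywhere, and $U=(e_a(x_i))_{ia}$.

Suppose that $G$ is invertible. Then $\hat f$ interpolates, and
\[
\hat f=\sum_a\hat w_ae_a+s,\qquad\hat w=\Sigma U^\top\alpha,\qquad s=\rho\sum_i\alpha_ik(\cdot,x_i)^q .
\]
Put
\[
B=U^\top G^{-1}U,\qquad B_\rho=B+\rho\Sigma^{-1},\qquad w_0=\rho B_\rho^{-1}\Sigma^{-1}w^*,\qquad\eta=\sup_x\int k(x,z)^q\,d\mu(z).
\]

\begin{lemma}\label{lem:risk}
Assume the hypotheses of Lemma~\ref{lem:dense} or of Lemma~\ref{lem:sparse}, and $n\eta\to0$. Then, for any $(\rho_n)$,
\[
|w_0|=\OP(\rho/n),\qquad|\hat w-w^*+w_0|^2=\OP(1/n+\Gamma_\beta),\qquad\|s\|_\mu^2=\OP(\eta\tau).
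\]
\end{lemma}

\begin{proof}
Since $Y-U\hat w=\rho G\alpha$, the vector $\hat w$ minimizes $(Y-Uw)^\top G^{-1}(Y-Uw)+\rho w^\top\Sigma^{-1}w$. Comparing with $w=0$ gives
\[
\|s\|_{[q]}^2=\rho^2\alpha^\top G\alpha\le Y^\top G^{-1}Y=\OP(\tau).
\]
Here we used either lemma, and the fact that $\varepsilon^\top G^{-1}\varepsilon$ has conditional mean $\sigma^2\tr G^{-1}$. By Schur's test, the integral operator of $k^q$ on $L^2(\mu)$ has norm at most $\eta$. Hence $\|s\|_\mu^2\le\eta\|s\|_{[q]}^2$, which proves the third estimate.

For a unit vector $w$, Cauchy--Schwarz gives $w^\top Bw\ge|Uw|^4/(w^\top U^\top GUw)$. By the law of large numbers, $U^\top U/n\to I$. The denominator is at most $C\sum_{i,j}G_{ij}$, whose mean is at most $C(n+n^2\eta)$. So $\|B_\rho^{-1}\|\le\|B^{-1}\|=\OP(1/n)$, which proves the first estimate.

Finally, $\hat w-w^*+w_0=B_\rho^{-1}U^\top G^{-1}\varepsilon$. Its conditional second moment is $\sigma^2\|G^{-1}UB_\rho^{-1}\|_F^2$. Under Lemma~\ref{lem:dense}, this is at most
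\[
\sigma^2\|G^{-1}\|\tr(B_\rho^{-1}BB_\rho^{-1})\le\sigma^2\|G^{-1}\|\tr B_\rho^{-1}=\OP(1/n+\lambda).
\]
Under Lemma~\ref{lem:sparse}, it is at most $\sigma^2\|G^{-1}U\|_F^2\|B_\rho^{-1}\|^2=\OP(1/n+\lambda\tau/n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Condition \eqref{SB} and $k^q\le e^{-r^2/2}$ give $\eta\le Cq^{-\beta/2}$. So $n\eta\to0$ and $\eta\tau\le C\Gamma_\beta$. For $\beta\ge2$, Lemma~\ref{lem:dense} applies.

For $\beta<2$ we check the hypotheses of Lemma~\ref{lem:sparse}. By \eqref{eq:small}, $\lambda$ is polynomially small. Condition (i) follows from \eqref{SB} by conditioning on $x_1$. Condition (ii) fails with probability at most $n(A\lambda\log^\beta n)^J$, which tends to $0$ for $J$ large.

In both cases Lemma~\ref{lem:risk} gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Sufficiency and the upper bound follow from Theorem~\ref{thm:general} with $\beta=d$. Now assume that overfitting is benign.

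\paragraph{The term $\Gamma_d$.}
Lemmas~\ref{lem:anti} and~\ref{lem:var} give $\PP(\Risk\ge c\min(1,\Gamma_d))\ge c$. Hence $\Gamma_d\to0$, and Lemma~\ref{lem:risk} applies.

\paragraph{The term $\rho^2/n^2$.}
We first show that $\|B\|=\OP(n)$. It suffices to prove $\mathbf u^\top G^{-1}\mathbf u=\OP(n)$ for each $u\in\mathcal H_k$. For $d=1$ this is part of Lemma~\ref{lem:sparse}. For $d\ge3$ it follows from Lemma~\ref{lem:dense}, since $\tau=n$.

Let $d=2$. Dividing the finitely many Fourier coefficients of $u$ by $\pi_q$ and using \eqref{eq:gauss}, we can write $u=\int_\T k(\cdot,z)^q\varphi(z)\,dz$ with $\|\varphi\|_\infty\le Cq$. Let $R_i^2=C_2\log Z_i$ with $C_2$ large. Let $E$ be the union of the balls of radii $R_i/\sqrt q$ around the $x_i$, and put $u_1=\int_Ek(\cdot,z)^q\varphi(z)\,dz$. Then
\[
\|u_1\|_{[q]}^2\le\max_m\pi_q(m)\,\|\varphi\ind_E\|_2^2\le Cq|E|\le C\sum_i\log Z_i=\OP(n).
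\]
Moreover, the Gaussian decay of $k^q$ gives $|u(x_i)-u_1(x_i)|\le Ce^{-cR_i^2}\le CZ_i^{-1/2}$. Since $G^{-1}\preceq\diag(Z_i)$, we conclude that $\mathbf u^\top G^{-1}\mathbf u\le2\|u_1\|_{[q]}^2+Cn=\OP(n)$.

As $w^*\ne0$, it follows that, with probability at least $3/4$,
\[
|w_0|\ge\frac{\rho\,|\Sigma^{-1}w^*|}{\|B\|+\rho\|\Sigma^{-1}\|}\ge c\min(1,\rho/n).
\]
By Lemma~\ref{lem:risk}, with probability at least $1/2$,
\begin{equation}\label{eq:bias}
\sqrt{\Risk}\ge c\min(1,\rho/n)-C\sqrt{1/n+\Gamma_d}.
\end{equation}
Hence $\rho/n\to0$. This completes the proof of necessity.

\paragraph{The term $1/n$.}
Theorem~\ref{thm:general}, applied with zero noise, shows that $\sum_if^*(x_i)\ell_i\to f^*$ in $L^2(\mu)$, in probability. By Cauchy--Schwarz, the squared norm of this sum is at most $CnV$. So $V\ge c/n$ w.h.p., and Lemma~\ref{lem:anti} gives $\PP(\Risk\ge c/n)\ge c$.

\paragraph{The lower bound $\delta_n$.}
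If $\rho^2/n^2$ exceeds a large constant times $1/n+\Gamma_d$, use \eqref{eq:bias}. Otherwise, use the bound for the larger of $1/n$ and $\Gamma_d$. In each case $\PP(\Risk\ge c\delta_n)\ge c$. \qed

\subsection{Proof of Theorem~\ref{thm:Lp}}

\paragraph{Part (a).}
We apply Lemma~\ref{lem:sparse} with $\beta=d$ and $J=\lfloor p\rfloor$. Since $\xi>\xi_*$, both $\lambda$ and $\Gamma_d$ are polynomially small. Let $\mathcal B_j$ be balls centered at $0$, and let $N+1\le p$. The inequalities of H\"older and Young give
\[
\int g\prod_{j=1}^N(g*\ind_{\mathcal B_j})\le\|g\|_{N+1}^{N+1}\prod_j|\mathcal B_j|,
\]
which proves (i). Next let $\mathcal B$ have radius $Cq^{-1/2}\log n$. Condition (ii) fails with probability at most
\[
n^{J+1}\int g\,(g*\ind_{\mathcal B})^J
\le n^{J+1}\|g\|_p\,\|g*\ind_{\mathcal B}\|_p^{p-1}\|g*\ind_{\mathcal B}\|_\infty^{J+1-p}
\le\big(n\|g\|_p|\mathcal B|^{1/p'}\big)^{J+1}.
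\]
This tends to $0$ because $\xi>2p'/d$. For the same reason $n\eta\le Cnq^{-d/(2p')}\to0$.

By Lemma~\ref{lem:risk}, $\hat w\to w^*$ in probability. It remains to show that $\|s\|_\mu\to0$ in probability. For $d\ge2$ we have $\tau=O(n)$, so $\eta\tau\to0$. For $d=1$ we have $\tau=n+n^4/q$. If $p\le3$, then $\xi>2p'\ge3$, so again $\tau=O(n)$.

Let $d=1$ and $p>3$, so that $J\ge3$. We use the blocks from the proof of Lemma~\ref{lem:sparse}. The coefficient vector of $s$ is $G^{-1}\zeta$, where $\zeta=Y-U\hat w$ satisfies $|\zeta_i|\le|\varepsilon_i|+1$ for all $i$ w.h.p. Replacing $G$ by $G_0$ changes $s$ by $\oP(1)$ uniformly. After this replacement $s=\sum_Is_I$, with
\[
\|s_I\|_\infty^2\le\|s_I\|_{[q]}^2\le|\zeta_I|^2\tr G_I^{-1}.
\]
Let $s'$ be the sum over the two-point blocks with $r_{ij}\le1$, and $s''$ the sum over all other blocks. Distinct blocks are orthogonal up to errors that decay faster than any power of $n$. So $\|s''\|_{[q]}^2=\OP(n+S_3)=\OP(n)$, and $\|s''\|_\mu^2=\OP(n\eta)=\oP(1)$.

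Each $s_I$ decays faster than any power of $n$ outside the scaled $(\log n)/(2J)$-neighborhood of its block. These neighborhoods are disjoint. Averaging over the noise, we get
\[
\|s'\|_\mu^2=\OP\Big(\sum_{i<j}\mu\{z:r(x_i,z)\le\log n\}\;r_{ij}^{-2}\,\ind\{r_{ij}\le1\}\Big)+\oP(1).
\]
Repeat the truncation argument of \eqref{eq:pairs}, now using (i) with $N=2$ and the test point $z$ as the third point. It shows that the sum is $\OP(\tau q^{-1/2}\log n)=\OP(\Gamma_1\log n)=\oP(1)$.

\paragraph{Part (b).}
If $\Gamma_d\not\to0$, the uniform density is a counterexample by Lemmas~\ref{lem:anti} and~\ref{lem:var}. So assume that $\Gamma_d\to0$. Then $\lambda\to0$ and $0<\xi<2p'/d$. For $d=1$, the last inequality holds because $\Gamma_1\to0$ forces $\xi>8/3$.

Fix $\gamma\in(\xi/2,p'/d)$, an integer $j$ with $j(\gamma-\xi/2)>d\xi/4$, and an integer $N>j^d$. Let $\nu_0$ be uniform on $\T$. Let $\nu_l$ be uniform on the ball of radius $2^{-\gamma l}$ around a point $z_l$, chosen below. Put
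\[
\mu=\tfrac12\nu_0+\sum_{l\ge2}2^{-l}\nu_l .
\]
Its density is at least $1/2$. It lies in $L^p$ because $\sum_l2^{-l(1-\gamma d/p')}<\infty$.

Take $n=2^l$. Consider the event that exactly $N$ inputs come from $\nu_l$ and none comes from a later component. Its probability tends to $e^{-2}/N!$. Condition on it, and call these $N$ inputs the \emph{cluster}. The set $S$ of remaining inputs is independent of the cluster, and its law depends only on $z_2,\dots,z_{l-1}$.

If $z_l$ were uniform on $\T$, each cluster point would be uniform and independent of $S$. By \eqref{eq:typical} and averaging, we can therefore fix $z_l$, recursively in $l$, so that $Q_{\lfloor q/2\rfloor}(x_i;S)\le C_1$ for all cluster points with conditional probability $1-o(1)$. With conditional probability $1-o(1)$, the cluster points are also at least $n^{-\gamma-1}$ apart. On these events, \eqref{eq:Q} gives $\|\ell_i\|_*\le n^C$ for each cluster index $i$.

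Since $N>j^d$, there are coefficients $a_h$, indexed by the cluster, with $\max_h|a_h|=1$, such that $\sum_ha_hF(x_h)=0$ for every algebraic polynomial $F$ of degree less than $j$ in local coordinates at $z_l$. Choose $i$ with $|a_i|=1$, and truncate $\ell_i=P+H$ at frequency $L=\lceil\sqrt q\log n\rceil$. By \eqref{eq:high}, $\|H\|_\infty=o(1)$.

The derivatives of $P$ of order $j$ are bounded by $CL^{j+d/2}\|P\|_2$. Taylor's formula at $z_l$ gives
\[
1=\Big|\sum_ha_h\ell_i(x_h)\Big|\le Cn^{-\gamma j}L^{j+d/2}\|P\|_2+o(1).
\]
As $L\le2n^{\xi/2}\log n$, the choice of $j$ forces $\|P\|_2\to\infty$. Since $V\ge\frac12\|P\|_2^2$, we have $\PP(V\ge1)\ge c$ along $n=2^l$. By Lemma~\ref{lem:anti}, overfitting is not benign. The construction of $\mu$ used neither $(\rho_n)$ nor $f^*$. \qed

\end{document}
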